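\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Consensus Planning with Second-Order Information:\\ The Cost of a Dual Agent}
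\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In consensus planning, a coordinator reaches each agent through a primal, a dual, or a proximal interface. It has been suggested that Hessians would speed up the coordination of primal and dual agents alike. We show that these two interfaces behave differently. Let the agents' costs be $\mu$-strongly convex with $H$-Lipschitz Hessians, let $R$ bound their favored plans and the optimal plan, and put $K=HR/\mu$. Without dual agents, $O(K^{2/7})$ rounds are known to give any fixed relative accuracy. We prove that for any fixed group of two or more agents that contains a dual agent, every randomized coordinator needs $\Omega(\sqrt K/\log^2K)$ rounds, in high dimension, to reach a small constant relative accuracy. We also give a protocol for any mix of agents that reaches accuracy $\epsilon$ in $O(\sqrt K\log K+\log\log(1/\epsilon))$ rounds, with no bound on the size of the Hessians. The optimal exponent is therefore $1/2$, and when the gradients are $HR$-Lipschitz it is attained without using Hessians at all. For derivatives of order $p\ge3$ we place the corresponding exponent between $1/p$ and $1/(p-1)$, against $2/(3p+1)$ for primal agents.
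\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
Several planning systems, each with its own cost, have to agree on one plan of least total cost. They do so in rounds, by answering the queries of a coordinator. \citet{mdm} observed that the form of these queries is usually dictated by the existing systems. A primal agent evaluates a plan, a dual agent reacts to a price, and a proximal agent reacts to a price while being pulled towards a plan. Their protocol, 3ACP, converges for any mix of the three.

\paragraph{Problem.}
Rounds are expensive, so it is natural to ask the agents for more information per round. Section~5.3 of \citet{mdm} proposes that the agents also report Hessians, and singles out primal and dual agents as the ones that stand to gain. For a dual agent, the Hessian tells how the favored plan moves with the price, and it allows a Newton-type price update. We ask how many rounds this information can save, whatever the coordinator does with it.

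For primal agents the answer is known. Suppose that the costs are $\mu$-strongly convex with $H$-Lipschitz Hessians, that the relevant plans lie within distance $R$ of the origin, and let $K=HR/\mu$. Then the exponent of $K$ in the number of rounds is $2/7$ \citep{ms,ass,kg}. This theory does not carry over to dual agents. The coordinator cannot choose the point at which a dual agent is differentiated, and a small error in the price can send that point far away. On the other hand, each answer of a dual agent solves a global optimization problem, which defeats the usual hard instances.

\paragraph{Main contributions.}
We show that, in high dimension, one dual agent among two or more agents raises the exponent from $2/7$ to $1/2$. The lower bound (Theorem~\ref{thm:lower}) holds for randomized coordinators that make many queries per round, even when all the other agents are known quadratics. The upper bound (Theorem~\ref{thm:upper}) matches it up to logarithmic factors and holds for every mix of agents. If the gradients are $\beta$-Lipschitz with $\beta\le HR$, it follows that Hessians save at most a polylogarithmic factor in the worst-case number of rounds needed for a small constant accuracy (Corollary~\ref{cor:tight}). The separation between primal and dual agents persists for derivatives of every order $p\ge3$, although our bounds do not match there.

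\section{Background}

\subsection{Consensus Problem}

A set $\cM$ of $M$ agents has strongly convex costs $g_i:\R^d\to\R$, and $z^*$ is the minimizer of $\sum_i g_i$. With one copy of the plan per agent, the problem reads
\begin{align*}
\min_{\bx\in\cV}~g(\bx):=\sum_{i\in\cM}g_i(x_i),\qquad \cV:=\{(z,\ldots,z):z\in\R^d\}.
\end{align*}
Its solution is $\bx^*=(z^*,\ldots,z^*)$, and the optimal prices $\bl^*=\nabla g(\bx^*)$ lie in $\cV^\perp$.

Norms are Euclidean, or the induced norms for matrices and tensors, and $\nm{x}_P^2=x^TPx$. We write $\phi^*$ for the convex conjugate of $\phi$, and $D_\phi(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)$ for its Bregman divergence.

\subsection{Agents}

The agents are partitioned as $\cM=\cP\cup\cD\cup\cX$. A query to agent $i$ determines a plan $x_i$, which we call the \emph{response}.
\begin{description}
\item[Primal Agents ($i\in\cP$):] The coordinator chooses $x_i$.
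\item[Dual Agents ($i\in\cD$):] The coordinator chooses a price $\lambda_i$, and $x_i=\arg\min_x g_i(x)-\lambda_i^Tx=\nabla g_i^*(\lambda_i)$.
\item[Proximal Agents ($i\in\cX$):] The coordinator chooses $\lambda_i$, $z$ and $\rho$, and $x_i=\arg\min_x g_i(x)-\lambda_i^Tx+\frac\rho2\nm{z-x}^2$. We allow the limiting values $\rho=0$ and $\rho=\infty$, so a proximal agent can act as either of the other types.
\end{description}
An agent \emph{of order $p$} returns $x_i$, the value $g_i(x_i)$, and the derivatives of $g_i$ at $x_i$ up to order $p$. For a dual agent, these determine the derivatives of $g_i^*$ at $\lambda_i$ up to the same order. In a \emph{round}, each agent is queried once, unless we say otherwise. The coordinator knows the constants in our assumptions, and its computations between rounds are unrestricted.

\subsection{Previous Work}\label{sec:previous}

The complexity of higher-order methods is well understood when the query points can be chosen. \citet[Theorem~5]{kg}, building on \citet{ms}, minimize a convex function with $L_p$-Lipschitz $p$-th derivative to within $\delta$, from initial distance $W$, using $O(1+(L_pW^{p+1}/\delta)^{2/(3p+1)})$ queries. Lower bounds with this exponent are due to \citet{ass} and, for strongly convex functions and general $p$, to \citet{ks}. \citet{gkns} cover randomized and parallel methods, and a recent preprint \citep{superfast} gives a parallel lower bound under full derivative information. All these instances consist of a single function, which one dual query at price zero would minimize.

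For first-order information, lower bounds of order $\sqrt{\beta/\mu}$ are known in distributed models that allow local minimization or gradients of conjugates \citep{as15,scaman}. Their instances are quadratic, so they are solved as soon as the coordinator receives the Hessians. The second-order lower bound of \citet{as17} for finite sums restricts how the algorithm may combine Hessians. \citet{jr} show that higher derivatives do not accelerate the computation of fixed points, using maps with non-symmetric Jacobians. The response map of a dual agent is a gradient, so that construction is not available here.

Tensor methods have been applied to dual problems by \citet{dogui}, who assume regularity of the dual function. We assume regularity of the costs themselves, so that the interfaces are compared on the same class of problems. To our knowledge, no lower bound with an exponent above $2/(3p+1)$ was known for dual agents on this class.

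Our proofs borrow several tools. Hiding directions behind staggered offsets goes back to \citet{ny} and \citet{nem94}. The simulation argument for random rotations follows \citet{ws} and \citet{gkns}, and the normalization of large queries adapts a device of \citet{cdhs}. Our algorithm combines the Hessian-weighted price update proposed by \citet{mdm} with the accelerated scheme of \citet{at}, treating the bilinear coupling separately from the smooth terms as in \citet{clo}. For $p\ge3$ we use the basic descent over small balls, as discussed by \citet{ball}. The new ingredients are the superadditive thresholds of Section~\ref{sec:instance} and the control of distant responses in Lemmas~\ref{lem:growth} and~\ref{lem:descent}.

\section{Hard Instance}\label{sec:instance}

\subsection{Derivation}

This subsection is informal and is not used in the proofs. Take $p=2$ and ignore logarithms.

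Let $S_t$ be the $t$-th partial sum of $y\in\R^n$. The conjugate of $\sum_tS_t^2$ is tridiagonal, so a first-order dual query reveals one new coordinate. To keep the Hessian from revealing the others, we can give the terms increasing dead zones and use $\sum_t(S_t-t)_+^2$, with the kinks smoothed at unit scale. If the price involves only the coordinates before $k$, the agent uses coordinate $k$ to bring the partial sum back under the threshold. All later terms are then switched off and invisible.

A term that is in transition between off and on contributes $n^{3/2}$ to the third derivative, and a plan of norm $\sqrt n$ can switch all terms on. If only a few terms were in transition at a time, we would get $K\approx n^2$, as desired. But all $n$ terms are in transition when $S_t\approx t$ for every $t$. This gives $K\approx n^3$, and only the exponent $1/3$.

\paragraph{Superadditive thresholds.}
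We therefore let term $t$ look at \emph{every} window of coordinates ending at $t$, and give a window of length $\tau$ a threshold of order $\tau\log\tau$. If a long window reaches its threshold and we cut it in two, one of the pieces exceeds its own threshold by an amount proportional to the length of the shorter piece. Hence two terms that are driven by long windows cannot both be in transition unless they are very close together or very far apart. This recovers the lost factor of $n$.

\subsection{Formulation}\label{sec:instance_formulation}

Fix integers $p\ge2$ and $m\ge2$. Let $n=4m$, $q=\lceil\log_2n\rceil+p+2$, and $\theta(\tau)=\tau\log_2\tau+3\tau$, with $\theta(0)=0$. For $y\in\R^n$, $\omega\ge1$ and $1\le j\le t\le n$, define
\begin{align*}
S_t(y)&=y_1+\cdots+y_{t-1}+\tfrac12y_t, &
\ell_{j,t}(y,\omega)&=S_t(y)-S_j(y)-\omega\,\theta(t-j),\\
W_t(y,\omega)&=\Big(\omega^q+\sum_{j<t}(\ell_{j,t})_+^q\Big)^{1/q}, &
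\Phi_k(y,\omega)&=\sum_{t\le k}\big(W_t^2-\omega^2\big).
\end{align*}
Let $U\in\R^{d\times n}$ have orthonormal columns $u_1,\ldots,u_n$, and let $B$ be a large power of $n$, fixed in Section~\ref{sec:lower}. Set
\begin{align}
f_k(x)=\tfrac12\nm{x}^2+6\,\Phi_k\big(U^Tx,\omega(x)\big),\qquad \omega(x)=\sqrt{1+\nm{x}^2/B^2}.\label{eq:fk}
\end{align}
The function $f_k$ depends on $U$ only through $u_1,\ldots,u_k$. Agent $1$ is a dual agent, and the costs are
\begin{align}
g_1=f_n,\qquad g_i(z)=\frac{b}{2(M-1)}\nm{z-a}^2\quad(i\ne1),\label{eq:instance}
\end{align}
where $b=5000n^2$, $a=\sigma(u_1+\cdots+u_m)$ and $\sigma=400\log_2(8n)$.

\subsection{Comments}

\paragraph{The half weight.}
Coordinate $k$ enters term $k$ with weight $1/2$, and enters longer windows with weight $1$. When the agent moves this coordinate to reduce term $k$, it therefore overcorrects the later terms. This switches them off however large the price is.

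\paragraph{Large prices.}
A huge random price would give the response large hidden coordinates. Scaling the thresholds by $\omega(x)$ keeps these coordinates inside the dead zones, so we do not need to assume that queries are bounded.

\section{Algorithm}\label{sec:algorithm}

\subsection{Derivation}

We call proximal agents with $\rho=0$ and count them in $\cD$. The coordinator then controls the vector $w=(x_\cP,\lambda_\cD)$ of primal plans and dual prices. One round returns the gradient at $w$ of the convex function
\begin{align*}
\Gamma(w)=\sum_{i\in\cP}g_i(x_i)+\sum_{i\in\cD}g_i^*(\lambda_i).
\end{align*}

Choose units in which the costs are $1$-strongly convex. Suppose that we know a point $\bx^0$ with $\nm{\bx^0-\bx^*}\le1$, the gradient $\nabla g(\bx^0)$, a number $J\ge1$, and matrices $G_i\succeq0$ such that
\begin{align}
\nm{\nabla^2g_i(x)-G_i}\le J\max\{1,\nm{x-x_i^0}\}\qquad\text{for all }x\in\R^d,\ i\in\cM.\label{eq:approx}
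\end{align}
Hessians collected in a first round provide such matrices. Let $G=\operatorname{diag}(G_i)$. Near $\bx^0$, the costs have condition number $O(J)$ in the metric $G+JI$, which suggests an accelerated method with $O(\sqrt J)$ rounds. The difficulty is that the responses of the dual agents need not stay near $\bx^0$. We will show that, if the metric is regularized by a large enough multiple of $J$, the descent inequality still holds along the steps that the method actually takes.

\subsection{Formulation}

Let $A=10^8$, a constant that we have not tried to optimize, and set
\begin{align*}
P_0=G+JI,\qquad P=G+AJI,\qquad L=15AJ.
\end{align*}
We use the same letters for diagonal blocks of these matrices. The starting point comes from a regularized Newton step:
\begin{align*}
\hat\bz&=\arg\min_{\bz\in\cV}~\nabla g(\bx^0)^T\bz+\tfrac12\nm{\bz-\bx^0}_{P_0}^2, &
\hat\bl&=\nabla g(\bx^0)+P_0(\hat\bz-\bx^0).
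\end{align*}
Consensus plans are kept in the set $Z=\{\bz\in\cV:\nm{\bz-\hat\bz}_{P_0}\le2\sqrt J\}$. Given $w$, an auxiliary vector $v$ of the same form, and $\alpha\in(0,1]$, let $\eta=1/(L\alpha)$. One round consists of the following updates.
\begin{description}
\item[Agent Updates:] Query the agents at $y=(1-\alpha)w+\alpha v$. Let $\gamma$ be the gradients of the primal agents and $x$ the responses of the dual agents, so that $\nabla\Gamma(y)=(\gamma,x)$.
\item[Consensus Update:]
\begin{align}
\bz=\arg\min_{\bz\in Z}~\gamma^Tz_\cP+\frac{\nm{z_\cP-v_\cP}_P^2}{4\eta AJ}+v_\cD^Tz_\cD+\frac\eta2\nm{z_\cD-x}_P^2.\label{eq:consensus}
\end{align}
\item[Plan and Price Updates:]
\begin{align}
v^+_\cP=z_\cP,\qquad v_\cD^+=v_\cD+\eta P(z_\cD-x),\qquad w^+=(1-\alpha)w+\alpha v^+.\label{eq:price}
\end{align}
\end{description}

\begin{algorithm}[htbp]
\caption{Accelerated consensus planning in a fixed metric}\label{alg:main}
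\begin{algorithmic}
\State Set $w=(\hat z_\cP,\hat\lambda_\cD)$.
\For{each epoch}
\State Set $v=w$.
\For{$k=0,\ldots,\lceil4\sqrt L\rceil-1$}
\State Perform one round with $\alpha=2/(k+2)$, and replace $(w,v)$ by $(w^+,v^+)$.
\EndFor
\EndFor
\State Query the agents at $w$ and return their responses $\bx$.
\end{algorithmic}
\end{algorithm}

\section{Complexity}

\subsection{Overview of Results}

Table~\ref{tab:results} summarizes the bounds. Its middle column follows by applying the result of \citet{kg} quoted in Section~\ref{sec:previous} to $\sum_ig_i$. We prove the lower bounds of the last column in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}.

\begin{table}[htbp]
\caption{Rounds needed for relative accuracy $10^{-6}$, up to logarithmic factors, for a fixed number $M\ge2$ of agents in high dimension, under Assumptions~\ref{ass:costs} and~\ref{ass:radius}.}\label{tab:results}
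\centering
\begin{tabular}{lll}
\toprule
Order of the agents & No dual agent (known) & At least one dual agent (this paper)\\
\midrule
$p=2$ & at most $K^{2/7}$ & $K^{1/2}$\\
$p\ge3$ & at most $K^{2/(3p+1)}$ & between $K^{1/p}$ and $K^{1/(p-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{ass:costs}
The agents are of order $p\ge2$. Each $g_i$ is $\mu$-strongly convex and has an $H$-Lipschitz $p$-th derivative on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:radius}
The favored plans $\bar x_i=\arg\min g_i$ and the optimal plan satisfy $\nm{\bar\bx}\le R$ and $\nm{\bx^*}\le R$.
\end{assumption}

We put $K=HR^{p-1}/\mu$. A plan $z$ is \emph{$\epsilon$-accurate} if $\sqrt M\nm{z-z^*}\le\epsilon R$. The next assumption serves only for the comparison with first-order protocols, and it is void when $\beta=\infty$.

\begin{assumption}\label{ass:smooth}
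Each $\nabla g_i$ is $\beta$-Lipschitz, where $\beta\in[\mu,\infty]$. We put $\kappa=\beta/\mu$.
\end{assumption}

\subsection{Lower Bound}\label{sec:lower}

We need three properties of the instance \eqref{eq:instance}. The first is its regularity.

\begin{proposition}\label{prop:regular}
There is a constant $C_p$, depending only on $p$, such that the following holds whenever $B\ge n^{C_p}$. For all $d$, $U$ and $k\le n$, the function $f_k$ is of class $C^{p+1}$, $\nabla f_k(0)=0$, and
\begin{align*}
\tfrac12I\preceq\nabla^2f_k\preceq\beta_0I,\qquad \nm{\nabla^{p+1}f_k}\le H_0,
\end{align*}
where $\beta_0=C_pn^2\log n$ and $H_0=C_pn^{(p+1)/2}\log^{p+1}n$. Moreover, for every $x$ there is a scalar $\zeta$ with $|\zeta|\le\frac12$ such that
\begin{align}
\nabla f_k(x)=(1+\zeta)x+6\,U\,\nabla_y\Phi_k\big(U^Tx,\omega(x)\big).\label{eq:gradient}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:regular}.
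\end{proof}

From now on $B=n^C$, where $C\ge C_p$ depends only on $p$ and is large enough that $B\ge2\nm a$. The second property is that a price which is nearly orthogonal to $u_k$ reveals nothing beyond $u_k$.

\begin{proposition}\label{prop:chain}
Let $m<k\le n$ and $\lambda=\nabla f_k(x)$. If $|u_k^T\lambda|\le\omega(x)/2$, and $|u_l^Tx|\le\omega(x)$ for all $l>k$, then $f_n=f_k$ in a neighborhood of $x$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

The third property is that a constant fraction of the optimal plan lies along directions that are still hidden after $m$ rounds.

\begin{proposition}\label{prop:optimum}
The optimal plan of \eqref{eq:instance} satisfies $\nm{z^*-a}\le\nm a/100$, and $|u_l^Tz^*|\ge\sigma/80000$ for $2m<l\le3m$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:optimum}.
\end{proof}

\begin{theorem}[Lower Bound with One Dual Agent]\label{thm:lower}
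Fix $p\ge2$ and a set of $M\ge2$ agents with $\cD\ne\emptyset$. There are constants $c,C>0$, depending only on $p$ and $M$, with the following property. Let $\mu,H,R,\beta$ satisfy $K\ge C$ and $\kappa\ge C$, let $Q\ge1$, and let $d\ge K^C\log(2Q)$. Then there is a distribution over instances on $\R^d$ that satisfy Assumptions~\ref{ass:costs}--\ref{ass:smooth}, on which any randomized coordinator that makes at most $Q$ queries per agent per round, for at most
\begin{align*}
c\,\min\left\{\frac{K^{1/p}}{\log^2K},\ \sqrt{\frac{\kappa}{\log\kappa}}\right\}
\end{align*}
rounds, returns a $10^{-6}$-accurate plan with probability at most $1/100$. The second term is omitted when $\beta=\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

\begin{proposition}\label{prop:algorithm}
Let the costs be of class $C^2$ and $1$-strongly convex. Suppose that $\nm{\bx^0-\bx^*}\le1$ and that \eqref{eq:approx} holds. For any $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} with $O(\log(2J/\epsilon))$ epochs returns $\bx$ with $\nm{\bx-\bx^*}\le\epsilon$. It uses $O(\sqrt J\log(2J/\epsilon))$ rounds.
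\end{proposition}
\begin{proof}
See Appendix~\ref{app:algorithm}.
\end{proof}

Close to the solution we switch to a local method based on Taylor models. For $p\ge3$, the same models allow the coordinator to lead the dual agents along a chosen path in short steps.

\begin{theorem}[Upper Bounds for Any Mix of Agents]\label{thm:upper}
Let Assumptions~\ref{ass:costs} and~\ref{ass:radius} hold with $K\ge2$, and let $\epsilon\in(0,1/4]$. For any mix of agents, a deterministic coordinator finds an $\epsilon$-accurate plan within the following numbers of rounds, where the constants depend only on $p$:
\begin{enumerate}
\item[(a)] $O\big(\sqrt K\log K+\log\log(1/\epsilon)\big)$ if $p=2$;
\item[(b)] $O\big(K^{1/(p-1)}\log K+\log\log(1/\epsilon)\big)$ if $p\ge3$;
\item[(c)] $O\big(\sqrt\kappa\log(\kappa/\epsilon)\big)$ if Assumption~\ref{ass:smooth} holds with $\beta<\infty$, using only responses and gradients.
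\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Part (c) is the familiar accelerated first-order rate. We include it to make the following comparison self-contained.

\begin{corollary}[Second-Order Complexity]\label{cor:tight}
Let $p=2$, fix $M\ge2$ agents with $\cD\ne\emptyset$, and let $K'=\min\{K,\kappa\}$ be sufficiently large. Under Assumptions~\ref{ass:costs}--\ref{ass:smooth}, in sufficiently high dimension, the worst-case number of rounds needed for accuracy $10^{-6}$ is
\begin{align*}
\Omega\big(\sqrt{K'}/\log^2K'\big)\qquad\text{and}\qquad O\big(\sqrt{K'}\log K'\big).
\end{align*}
If $\beta\le HR$, the upper bound is attained without Hessians.
\end{corollary}
\begin{proof}
The function $x\mapsto\sqrt x/\log^2x$ is increasing for large $x$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use Theorem~\ref{thm:upper}(c) if $\kappa\le K$, and Theorem~\ref{thm:upper}(a) otherwise.
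\end{proof}

\section{Practical Considerations}

\subsection{Wrapping a Dual Agent}

One might try to give a dual agent a proximal interface by placing a Newton solver around it. In the instance \eqref{eq:instance}, $z^*$ is exactly the response of agent $1$ to the proximal query $(\lambda,z,\rho)=(0,a,b)$. The lower bound therefore applies to the approximation of a single proximal call. If agent $1$ were primal instead, the same instance would be easy. The total cost has condition number at most $1+\beta_0/b=O(\log n)$, so gradient descent would solve it in $O(\log K\log(1/\epsilon))$ rounds.

\subsection{When to Ask for Hessians}

The protocol of Theorem~\ref{thm:upper}(a) uses Hessians in two places. Those of the first round fix the metric, which replaces $\kappa$ by $K$. Those of the last $O(\log\log(1/\epsilon))$ rounds give fast local convergence. When a dual agent is present, collecting Hessians in all the other rounds would improve the worst case by at most a polylogarithmic factor.

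\subsection{Scope of the Lower Bound}

The lower bound requires a dimension that is polynomial in $K$, and its constants depend on the number of agents. It does not cover costs with additional structure, such as quadratic or separable costs, for which Hessians can help much more.

\section{Conclusion}

For strongly convex costs with Lipschitz Hessians in high dimension, a single dual agent changes the exponent of the number of rounds from $2/7$ to $1/2$. The interface of an agent thus affects the order of the complexity once Hessians are exchanged. For $p\ge3$ we have shown that a polynomial separation remains, but we have not determined the exponent within $[1/p,1/(p-1)]$. The logarithmic gap for $p=2$ is also open.

\appendix

\section{Proofs}

The letter $C$ denotes a constant that depends only on $p$ (and on $M$ in Appendix~\ref{app:lower}) and may change from line to line.

We first record some facts about the functions of Section~\ref{sec:instance_formulation}. The linear form $S_t-S_j$ has nonnegative coefficients, and
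\begin{align}
|S_t(h)-S_j(h)|\le\sqrt{t-j}\,\nm h.\label{eq:window}
\end{align}
Let $T_t=\max_{j\le t}\ell_{j,t}$, which is nonnegative because $\ell_{t,t}=0$. Since $n^{1/q}\le2$,
\begin{align}
\max\{\omega,T_t\}\le W_t\le2\max\{\omega,T_t\}.\label{eq:W}
\end{align}
The derivative of $W_t^2$ with respect to $\ell_{j,t}$ is $\pi_{j,t}=2W_t^{2-q}(\ell_{j,t})_+^{q-1}\ge0$. The sum $\pi_t=\sum_{j<t}\pi_{j,t}$ satisfies
\begin{align}
\pi_t\le4W_t,\qquad\text{and}\qquad \pi_t\ge T_t\ \text{ whenever }T_t\ge\omega.\label{eq:pi}
\end{align}
The first bound is H\"older's inequality. For the second, $T_t\ge\omega$ gives $\sum_j(\ell_{j,t})_+^q\ge W_t^q/2$. Hence $\sum_j(\ell_{j,t})_+^{q-1}\ge W_t^q/(2T_t)$, and $\pi_t\ge W_t^2/T_t\ge T_t$.

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Fix $y$ and $\omega\ge1$. Let $\tau_t$ be the largest value of $t-j$ for which $\ell_{j,t}>0$, with $\tau_t=0$ if there is none. The following lemma is where the superadditivity of $\theta$ is used.

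\begin{lemma}\label{lem:sparse}
For every integer $\tau$ with $1\le\tau\le n$, we have $\sum_{t:\,\tau_t\ge\tau}1/W_t\le C(n/\tau)\log n$.
\end{lemma}

\begin{proof}
Let $s<t$ with $t-s\le\tau_t/2$, and put $j=t-\tau_t$. Then $j<s$ and $\ell_{j,t}>0$, so
\begin{align*}
W_s+W_t&\ge\ell_{j,s}+\ell_{s,t}=\ell_{j,t}+\omega\big(\theta(t-j)-\theta(s-j)-\theta(t-s)\big)\\
&\ge(s-j)\log_2\frac{t-j}{s-j}+(t-s)\log_2\frac{t-j}{t-s}\ \ge\ t-s.
\end{align*}
Split $\{1,\ldots,n\}$ into at most $3n/\tau$ blocks of at most $\lceil\tau/2\rceil$ consecutive indices. In one block, consider the indices $t$ with $\tau_t\ge\tau$, and let $t_0$ be one of them with the least value of $W_t$. Every other such index satisfies $2W_t\ge W_t+W_{t_0}\ge|t-t_0|$, and $W_{t_0}\ge1$. The block therefore contributes at most $1+4\sum_{l=1}^n1/l\le C\log n$.
\end{proof}

\begin{description}
\item[Derivatives in $y$:]
Each $W_t$ is a monotone norm of nonnegative convex functions of $y$, so $\Phi_k$ is convex in $y$. It is of class $C^{p+1}$ because $q\ge p+2$. Lemma~\ref{lem:power} and \eqref{eq:window} give
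\begin{align*}
\nm{\nabla_y^r\Phi_k}\le Cq^{r-1}\sum_{t\le n}W_t^{2-r}\tau_t^{r/2},\qquad 2\le r\le p+1.
\end{align*}
For $r=2$ this is at most $Cn^2\log n$. For $r=p+1\ge3$ we have $W_t^{2-r}\le1/W_t$. Grouping the indices according to the power of two $\tau$ with $\tau\le\tau_t<2\tau$, and applying Lemma~\ref{lem:sparse}, we get
\begin{align*}
\nm{\nabla_y^{p+1}\Phi_k}\le Cq^p\sum_{\tau\in\{1,2,4,\ldots\},\,\tau\le n}\tau^{(p+1)/2}\,\frac n\tau\log n\le Cn^{(p+1)/2}\log^{p+1}n.
\end{align*}

\item[Effect of $\omega(x)$:]
The function $\omega(x)$ is the Euclidean norm of $(1,x/B)$. Hence $\nm x\le B\omega$, and $\nm{\nabla^r\omega}\le CB^{-r}\omega^{1-r}$ for $1\le r\le p+1$, in every dimension. By Lemma~\ref{lem:power}, the joint derivatives of $\Phi_k$ in $(y,\omega)$ of orders $2$ to $p+1$ are bounded by $n^C$ on $\{\omega\ge1\}$. The same lemma and \eqref{eq:W} give $|\partial_\omega\Phi_k|\le n^C(\nm y+\omega)\le2n^CB\omega$ at $y=U^Tx$.

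Now apply the chain rule of order $r$, with $2\le r\le p+1$, to $\Phi_k(U^Tx,\omega(x))$. One term is $\nabla_y^r\Phi_k$ composed with $U^T$. A second term is $\partial_\omega\Phi_k\,\nabla^r\omega$, whose norm is at most $n^CB^{1-r}\omega^{2-r}\le n^C/B$. Every other term is a derivative of $\Phi_k$ of order at least two multiplied by one or more derivatives of $\omega$, so it is also at most $n^C/B$. If $B$ is a large enough power of $n$, all terms other than the first contribute at most $1/2$ in total to $\nabla^rf_k$. This proves the bounds on $\nabla^2f_k$ and $\nabla^{p+1}f_k$.

\item[Gradient:]
Since $\nabla\omega=x/(B^2\omega)$, Equation~\eqref{eq:gradient} holds with $\zeta=6\,\partial_\omega\Phi_k/(B^2\omega)$, and $|\zeta|\le n^C/B\le1/2$. Near $x=0$ all $\ell_{j,t}$ with $j<t$ are negative, so $f_k(x)=\frac12\nm x^2$ there and $\nabla f_k(0)=0$.\qed
\end{description}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

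Write $y=U^Tx$ and $\omega=\omega(x)$. Among the terms of $\Phi_k$, only $W_k^2$ depends on $y_k$, and $\partial W_k^2/\partial y_k=\pi_k/2$. By \eqref{eq:gradient}, $u_k^T\lambda=(1+\zeta)y_k+3\pi_k$. Since $|\zeta|\le1/2$ and $|u_k^T\lambda|\le\omega/2$, it follows that $y_k\le\omega-2\pi_k$. By \eqref{eq:pi} we always have $T_k-\pi_k\le\omega$. Therefore
\begin{align*}
T_k+\tfrac12y_k\le\tfrac32\omega.
\end{align*}
Let $t>k$. Recall that $|y_l|\le\omega$ for $l>k$, and note that $\theta$ grows by at least $3$ from each integer to the next. For $j\le k$,
\begin{align*}
\ell_{j,t}&=\ell_{j,k}+S_t(y)-S_k(y)-\omega\big(\theta(t-j)-\theta(k-j)\big)\\
&\le T_k+\tfrac12y_k+(t-k)\omega-3(t-k)\omega\le-\tfrac12\omega.
\end{align*}
For $k<j<t$, we have $\ell_{j,t}\le(t-j)\omega-3(t-j)\omega<0$. These strict inequalities persist near $x$. Hence $W_t=\omega$ near $x$ for all $t>k$, which is the claim.\qed

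\subsection{Proof of Proposition~\ref{prop:optimum}}\label{app:optimum}

We have $\nm a=\sigma\sqrt m$ and $\omega(a)\le2$. By \eqref{eq:window} and \eqref{eq:W}, $W_t\le2\sqrt n\nm a$ at $x=a$. Then \eqref{eq:gradient} and \eqref{eq:pi} give
\begin{align*}
\nm{\nabla f_n(a)}\le\tfrac32\nm a+6\sqrt n\sum_t\pi_t\le50n^2\nm a.
\end{align*}
The total cost is $b$-strongly convex and has gradient $\nabla f_n(a)$ at $a$. Thus $\nm{z^*-a}\le50n^2\nm a/b=\nm a/100$.

From here on, all quantities are evaluated at $z^*$, and $y=U^Tz^*$. By \eqref{eq:window}, moving from $a$ to $z^*$ changes each $S_t-S_j$ by at most $\sqrt n\nm a/100=\sigma m/50$. Also $\omega\le2$, so each threshold is at most $2n\log_2(8n)=\sigma m/50$. For $t>3m$ we obtain
\begin{align*}
\ell_{1,t}\ge\sigma\big(m-\tfrac12\big)-\frac{\sigma m}{25}\ge\frac{\sigma m}2,\qquad \ell_{j,t}\le\frac{\sigma m}{50}\quad\text{for }j>m.
\end{align*}
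Hence $\sum_{j>m}\pi_{j,t}\le n\,25^{1-q}\pi_{1,t}\le\pi_{1,t}$. With \eqref{eq:pi}, this gives $\sum_{j\le m}\pi_{j,t}\ge\pi_t/2\ge\sigma m/4$.

Let $2m<l\le3m$. The coordinate $y_l$ has coefficient $1$ in every $\ell_{j,t}$ with $j\le m$ and $t>3m$, and a nonnegative coefficient in all the others. So $\partial\Phi_n/\partial y_l\ge\sigma m^2/4$. The optimality condition along $u_l$ is $(1+\zeta+b)y_l+6\,\partial\Phi_n/\partial y_l=0$. Since $b=80000m^2$,
\begin{align*}
|y_l|\ge\frac{3\sigma m^2/2}{b+3/2}\ge\frac{\sigma m^2}{b}=\frac{\sigma}{80000}.\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{description}
\item[Parameters:]
Take $m\ge M$. By Propositions~\ref{prop:regular} and~\ref{prop:optimum}, the instance \eqref{eq:instance} satisfies Assumptions~\ref{ass:costs}--\ref{ass:smooth} with modulus $1/2$, radius $R_0=2\sqrt M\nm a$, and constants $H_0$ and $\max\{\beta_0,b\}$. Its condition numbers are
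\begin{align*}
K_0=2H_0R_0^{p-1}\le C(n\log^2n)^p,\qquad \kappa_0\le Cn^2\log n.
\end{align*}
Let $m$ be the number of rounds in the theorem, rounded up. If $c$ is small enough, and $K$ and $\kappa$ are then large enough, we have $m\ge M$, $K_0\le K$ and $\kappa_0\le\kappa$. With $s=R/R_0$, the rescaled costs $2\mu s^2g_i(x/s)$ satisfy the assumptions with the given $\mu,H,R,\beta$. Rescaling preserves the interfaces and the relative accuracy, so it suffices to treat \eqref{eq:instance} itself.

\item[A simulated run:]
Draw $U$ uniformly among $d\times n$ matrices with orthonormal columns, and condition on the random seed of the coordinator. Give it $u_1,\ldots,u_m$ in advance, so that it knows every agent except the first. For $k=m+1,\ldots,2m$, answer the queries of round $k-m$ using $f_k$ in place of $f_n$.

In this run, each price $\lambda$ of round $k-m$ is a function of $u_1,\ldots,u_{k-1}$, and its response $x=\nabla f_k^*(\lambda)$ is a function of $u_1,\ldots,u_k$. The output $z$ is a function of $u_1,\ldots,u_{2m}$. Let $\delta=\min\{1/(2\beta_0B),\,10^{-6}/\sqrt m\}$. Consider the event that, for every query and for the output,
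\begin{align}
|u_k^T\lambda|\le\delta\nm\lambda,\qquad |u_l^Tx|\le\delta\nm x\quad(l>k),\qquad |u_l^Tz|\le\delta\nm z\quad(l>2m).\label{eq:event}
\end{align}
Given any initial set of columns, each later column is uniform on the unit sphere of their orthogonal complement. There are at most $Qn^2$ inequalities in \eqref{eq:event}. By Lemma~\ref{lem:sphere}, they all hold except with probability $2Qn^2e^{-(d-n)\delta^2/2}$. Since $1/\delta\le n^C$ and $n\le K$, this is at most $1/100$ when $d\ge K^C\log(2Q)$.

\item[The true run:]
Suppose that \eqref{eq:event} holds. Since $\nabla f_k(0)=0$, each simulated query satisfies $\nm\lambda\le\beta_0\nm x\le\beta_0B\omega(x)$. The hypotheses of Proposition~\ref{prop:chain} therefore hold, and $f_n=f_k$ near $x$. In particular $\nabla f_n(x)=\lambda$, so $x$ is also the true response, with the same value and derivatives. By induction on the rounds, the true run coincides with the simulated one.

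If $\nm z>3\nm a$, then $\nm{z-z^*}\ge\nm a$. Otherwise $|u_l^Tz|\le3\delta\sigma\sqrt m\le\sigma/160000$ for $2m<l\le3m$, and Proposition~\ref{prop:optimum} gives $\nm{z-z^*}\ge\nm a/160000$. In both cases $\sqrt M\nm{z-z^*}\ge R_0/320000>10^{-6}R_0$.\qed
\end{description}

\subsection{Proof of Proposition~\ref{prop:algorithm}}\label{app:algorithm}

Let $w^*=(x_\cP^*,\lambda_\cD^*)$ and $E(w)=D_\Gamma(w,w^*)$. Let $\Sigma$ be the block-diagonal matrix equal to $P/(2AJ)$ on $\cP$ and to $P^{-1}$ on $\cD$. Write $g_\cD$ for the sum of the dual agents' costs, as a function of $x_\cD$, and $F=g_\cD^*$.

By \eqref{eq:approx} and $1$-strong convexity,
\begin{align}
\frac{P}{2AJ}\preceq\nabla^2g_i(x)\preceq P\qquad\text{whenever }\nm{x-x_i^0}\le10.\label{eq:local}
\end{align}
Indeed, $\nabla^2g_i\preceq G_i+10JI$ and $P\preceq\nabla^2g_i+(A+10)JI\preceq(A+11)J\,\nabla^2g_i$ there.

\paragraph{Starting point.}
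Let $\xi=\nabla g(\bx^0)+P_0(\bx^*-\bx^0)-\bl^*$. By \eqref{eq:approx}, $\nm\xi\le2J$. We also have $\xi=(\hat\bl-\bl^*)-P_0(\hat\bz-\bx^*)$, where $\hat\bl-\bl^*\in\cV^\perp$ and $\hat\bz-\bx^*\in\cV$. Therefore
\begin{align*}
\nm{\hat\bl-\bl^*}_{P_0^{-1}}^2+\nm{\hat\bz-\bx^*}_{P_0}^2=\nm\xi_{P_0^{-1}}^2\le4J.
\end{align*}
Thus $\bx^*\in Z$. Since $P_0\preceq P\preceq AP_0$, the initial $w$ satisfies $\nm{w-w^*}_\Sigma\le2\sqrt J$, and
\begin{align}
\nm{\bz-\bx^*}\le4,\qquad\nm{\bz-\bx^*}_P\le4\sqrt{AJ}\qquad\text{for all }\bz\in Z.\label{eq:Z}
\end{align}

\paragraph{Distant responses.}
The next lemma shows that a distant response lies mostly along directions in which $G$ is small.

\begin{lemma}\label{lem:growth}
Let $\nu=\lambda-\lambda_\cD^*$ satisfy $\nm\nu_{P^{-1}}\le3\sqrt J$, and let $e=\nabla F(\lambda)-x_\cD^*$. Then
\begin{align*}
\nm e_G\le\tfrac1{18}\sqrt{AJ}\,(1+\nm e),\qquad \nm e_P\le14AJ^{3/2},\qquad D_F(\lambda,\lambda_\cD^*)\ge\tfrac12\nm\nu_{P^{-1}}^2.
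\end{align*}
\end{lemma}

\begin{proof}
For $0\le t\le1/(1+\nm e)$, the point $x_\cD^*+te$ is within distance $2$ of $x_\cD^0$. Keeping only this part of the integral and using \eqref{eq:approx},
\begin{align*}
3\sqrt J\nm e_P\ge\nu^Te=\int_0^1e^T\nabla^2g_\cD(x_\cD^*+te)\,e\,dt\ge\frac{\nm e_G^2-2J\nm e^2}{1+\nm e}.
\end{align*}
Write $\nm e_G=\chi\sqrt J(1+\nm e)$. Then $\nm e_P\le(\chi+\sqrt A)\sqrt J(1+\nm e)$, and the last display gives $\chi^2\le2+3\chi+3\sqrt A$. With $A=10^8$ this yields $\chi\le175\le\sqrt A/18$, which is the first claim.

It follows that $\nm e_P\le2\sqrt{AJ}(1+\nm e)$. By strong convexity, $\nm e^2\le\nu^Te\le6\sqrt AJ(1+\nm e)$. Hence $1+\nm e\le7\sqrt AJ$, and the second claim follows.

Finally, $D_F(\lambda,\lambda_\cD^*)=\sup_h\{\nu^Th-D_{g_\cD}(x_\cD^*+h,x_\cD^*)\}$. The choice $h=P^{-1}\nu$ has $\nm h\le3/\sqrt A\le1$, so \eqref{eq:local} applies and gives the third claim.
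\end{proof}

\begin{lemma}\label{lem:descent}
Let $\nm{\lambda-\lambda_\cD^*}_{P^{-1}}\le2\sqrt J$, let $\bz\in Z$, and let $\lambda^+=\lambda+P(z_\cD-\nabla F(\lambda))/L$. Then
\begin{align*}
D_F(\lambda^+,\lambda)\le\frac L2\nm{\lambda^+-\lambda}_{P^{-1}}^2.
\end{align*}
\end{lemma}

\begin{proof}
Put $x=\nabla F(\lambda)$, $x^+=\nabla F(\lambda^+)$, $s=z_\cD-x$ and $h=x^+-x$. By Lemma~\ref{lem:growth} and \eqref{eq:Z}, $\nm s_P\le15AJ^{3/2}$. So $\nm{\lambda^+-\lambda}_{P^{-1}}=\nm s_P/L\le\sqrt J$, and Lemma~\ref{lem:growth} applies to $\lambda^+$ as well. By convexity,
\begin{align*}
D_F(\lambda^+,\lambda)\le(\lambda^+-\lambda)^Th\le\nm s_P\nm h_P/L.
\end{align*}
It thus suffices to prove that $\nm h_P\le\nm s_P/2$.

Suppose instead that $\nm s_P<2\nm h_P$. Then $h\ne0$, and strong convexity gives
\begin{align}
\nm h^2\le(\lambda^+-\lambda)^Th\le\frac2L\nm h_P^2.\label{eq:stiff}
\end{align}
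Hence $AJ\nm h^2\le\frac2{15}\nm h_P^2$, which implies $\nm h_P\le\frac32\nm h_G$. Let $\Delta$ be the larger of $\nm{x-x_\cD^*}$ and $\nm{x^+-x_\cD^*}$. The first claim of Lemma~\ref{lem:growth}, applied at both prices, yields $\nm h_P\le\frac16\sqrt{AJ}(1+\Delta)$. Using \eqref{eq:Z},
\begin{align*}
\Delta\le4+\nm s+\nm h\le4+\frac{3\nm h_P}{\sqrt{AJ}}\le4+\frac{1+\Delta}2.
\end{align*}
So $\Delta\le9$, and the segment $[x,x^+]$ lies within distance $10$ of $x_\cD^0$. Now \eqref{eq:local} and \eqref{eq:stiff} give $\nm h_P^2\le2AJ(\lambda^+-\lambda)^Th\le\frac4{15}\nm h_P^2$, a contradiction.
\end{proof}

\paragraph{One round.}
Let $\mathcal W$ be the convex set of vectors $w$ such that $\nm{w-w^*}_\Sigma\le2\sqrt J$ and $w_\cP$ is the $\cP$-part of a point of $Z$. It contains the initial $w$. By \eqref{eq:local}, \eqref{eq:Z} and Lemma~\ref{lem:growth},
\begin{align}
E(w)\ge\tfrac12\nm{w-w^*}_\Sigma^2\qquad\text{for }w\in\mathcal W.\label{eq:quadratic}
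\end{align}
Suppose that $w,v\in\mathcal W$, so that $y\in\mathcal W$. By \eqref{eq:price}, $w^+-y=\alpha(v^+-v)$ and $w_\cD^+-y_\cD=P(z_\cD-x)/L$. Applying \eqref{eq:local} on $\cP$ and Lemma~\ref{lem:descent} on $\cD$, we get
\begin{align}
D_\Gamma(w^+,y)\le\frac{L\alpha^2}2\nm{v^+-v}_\Sigma^2.\label{eq:descent}
\end{align}
Test the optimality condition of \eqref{eq:consensus} against $\bx^*\in Z$, and subtract $\bl^{*T}(\bz-\bx^*)=0$. This gives
\begin{align*}
\Big(\gamma-\lambda_\cP^*+\frac{P(v_\cP^+-v_\cP)}{2\eta AJ}\Big)^T(v_\cP^+-x_\cP^*)+(v_\cD^+-\lambda_\cD^*)^T(z_\cD-x_\cD^*)\le0.
\end{align*}
Since $z_\cD=x+P^{-1}(v_\cD^+-v_\cD)/\eta$, this inequality is the same as
\begin{align}
\big(\nabla E(y)+L\alpha\,\Sigma(v^+-v)\big)^T(v^+-w^*)\le0.\label{eq:vi}
\end{align}
The convexity of $E$, the equality $E(w^*)=0$, and Equations~\eqref{eq:descent} and~\eqref{eq:vi} now give
\begin{align*}
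E(w^+)&\le(1-\alpha)E(w)+\alpha\nabla E(y)^T(v^+-w^*)+D_\Gamma(w^+,y)\\
&\le(1-\alpha)E(w)+\frac{L\alpha^2}2\big(\nm{v-w^*}_\Sigma^2-\nm{v^+-w^*}_\Sigma^2\big).
\end{align*}

\paragraph{One epoch.}
Let $w^0=v^0\in\mathcal W$ and $\alpha_k=2/(k+2)$. We have $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. By induction on $k$,
\begin{align*}
\frac{E(w^{k+1})}{\alpha_k^2}+\frac L2\nm{v^{k+1}-w^*}_\Sigma^2\le\frac L2\nm{w^0-w^*}_\Sigma^2.
\end{align*}
At each step this inequality shows that $v^{k+1}$, and hence $w^{k+1}$, lies in $\mathcal W$, so the induction can continue. After $N\ge4\sqrt L$ rounds, \eqref{eq:quadratic} gives
\begin{align*}
\nm{w^N-w^*}_\Sigma^2\le\frac{4L}{(N+1)^2}\nm{w^0-w^*}_\Sigma^2\le\tfrac14\nm{w^0-w^*}_\Sigma^2.
\end{align*}
Each epoch therefore halves $\vartheta=\nm{w-w^*}_\Sigma$. At the final query, the primal responses satisfy $\nm{x_\cP-x_\cP^*}^2\le2\vartheta^2$. In the notation of Lemma~\ref{lem:growth}, the dual responses satisfy $\nm e^2\le\nu^Te\le14AJ^{3/2}\vartheta$. So $O(\log(2J/\epsilon))$ epochs suffice.\qed

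\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Rescale so that $\mu=1$ and $R=1/2$. Then $H=2^{p-1}K$ and $\beta=\kappa$. Treat proximal agents as dual agents. In the first round, query the primal agents at the plan $0$ and the dual agents at the price $0$. By Assumption~\ref{ass:radius}, the responses $\bx^0$ satisfy $\nm{\bx^0-\bx^*}\le1$. It suffices to obtain responses within $\epsilon/2$ of $\bx^*$, since their average is then $\epsilon$-accurate.

Part (c) is Proposition~\ref{prop:algorithm} with $G=0$ and $J=\kappa$.

\begin{description}
\item[Aiming at a point:]
Let $\tilde g$ be the Taylor polynomial of order $p$ of $g$ at the latest responses $\bx$. The $p$-th derivative of $g$ is $H$-Lipschitz on the product space, so
\begin{align}
|\tilde g(\by)-g(\by)|\le\tfrac16H\nm{\by-\bx}^{p+1},\qquad\nm{\nabla\tilde g(\by)-\nabla g(\by)}\le\tfrac12H\nm{\by-\bx}^p.\label{eq:taylor}
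\end{align}
To \emph{aim at} $\by$, send the plan $y_i$ to each primal agent, and the $i$-th block of $\nabla\tilde g(\by)$ as a price to each dual agent. Each $\nabla g_i^*$ is $1$-Lipschitz, so the new responses satisfy
\begin{align}
\nm{\bx^+-\by}\le\tfrac12H\nm{\by-\bx}^p.\label{eq:aim}
\end{align}

\item[Local phase:]
Let $\varrho=(4H)^{-1/(p-1)}$, and suppose it is known that $\nm{\bx-\bx^*}\le W\le\varrho$. Among the points $\by\in\cV$ with $\nm{\by-\bx}\le W$, choose one for which the projection of $\nabla\tilde g(\by)$ on $\cV$ has least norm. The point $\bx^*$ is a candidate, so by \eqref{eq:taylor} the projection of $\nabla g(\by)$ has norm at most $HW^p$. By strong convexity, $\nm{\by-\bx^*}\le HW^p$. After aiming at $\by$, the responses are within $W^+=2HW^p$ of $\bx^*$, and $W^+/\varrho=\frac12(W/\varrho)^p$. Hence $O(\log\log(1/\epsilon))$ rounds finish the task.

\item[Reaching the local phase when $p=2$:]
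Condition \eqref{eq:approx} holds with $G=\nabla^2g(\bx^0)$ and $J=H$. By Proposition~\ref{prop:algorithm}, $O(\sqrt K\log K)$ rounds bring the responses within $\varrho=1/(4H)$ of $\bx^*$. This proves (a).

\item[Reaching the local phase when $p\ge3$:]
Let $h=\varrho/4$, so that $H(2h)^{p-1}\le1/8$. Suppose that the responses are within $h$ of the current target, and that the target moves by at most $h$. By \eqref{eq:aim}, aiming at the new target keeps the responses within $h$ of it.

Let $Y=\{\bz\in\cV:\nm{\bz-\bx^0}\le1\}$, which contains $\bx^*$. Let $\bz^0$ minimize over $Y$ the Taylor polynomial at $\bx^0$. By \eqref{eq:taylor}, $g(\bz^0)-g(\bx^*)\le H$. Move the target from $\bx^0$ to $\bz^0$ in $\lceil1/h\rceil$ rounds. Afterwards, let the next target $\bz^{k+1}$ minimize the current Taylor polynomial over $\{\bz\in Y:\nm{\bz-\bz^k}\le h\}$. By \eqref{eq:taylor}, it minimizes $g$ over this set up to an error of $\frac13H(2h)^{p+1}\le h^2/6$.

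Put $\Delta_k=g(\bz^k)-g(\bx^*)$ and $r_k=\nm{\bz^k-\bx^*}\le2$, so that $\Delta_k\ge r_k^2/2$. If $r_k\le h$, then $\Delta_{k+1}\le h^2/6$. Otherwise, a step of length $h$ towards $\bx^*$ lowers $g$ by at least $h\Delta_k/r_k\ge h^2/2$, and the error cancels at most a third of this. In both cases
\begin{align*}
\Delta_{k+1}\le\max\big\{(1-h/3)\Delta_k,\ h^2/6\big\}.
\end{align*}
After $O(h^{-1}\log(H/h^2))=O(K^{1/(p-1)}\log K)$ rounds we have $r_k\le h$, and the responses are within $2h\le\varrho$ of $\bx^*$. This proves (b).\qed
\end{description}

\section{Inequalities}

\begin{lemma}\label{lem:power}
Let $q\ge\max\{\log_2n,\,p+2\}$ be an integer. For a vector $\xi$ with at most $n$ entries, at least one of them positive, let $W(\xi)=(\sum_j(\xi_j)_+^q)^{1/q}$. Then, for $1\le r\le p+1$ and every direction $h$,
\begin{align*}
\big|\nabla^r(W^2)(\xi)[h,\ldots,h]\big|\le Cq^{r-1}W(\xi)^{2-r}\max_{j:\,\xi_j>0}|h_j|^r.
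\end{align*}
\end{lemma}

\begin{proof}
Let $\bar h=\max_{j:\xi_j>0}|h_j|$ and $\psi(s)=\sum_j(\xi_j+sh_j)_+^q$, so that $\psi(0)=W^q$. For $1\le l\le r$, H\"older's inequality and $n^{1/q}\le2$ give
\begin{align*}
|\psi^{(l)}(0)|\le(q\bar h)^l\sum_j(\xi_j)_+^{q-l}\le(2q\bar h)^lW^{q-l}.
\end{align*}
By the chain rule, the $r$-th derivative of $\psi^{2/q}$ is a sum of at most $C$ terms
\begin{align*}
\tfrac2q\big(\tfrac2q-1\big)\cdots\big(\tfrac2q-k+1\big)\,\psi^{2/q-k}\,\psi^{(l_1)}\cdots\psi^{(l_k)},\qquad l_1+\cdots+l_k=r.
\end{align*}
At $s=0$, each of them is at most $Cq^{-1}(2q\bar h)^rW^{2-r}$ in absolute value.
\end{proof}

By polarization, a bound on a symmetric $r$-linear form at repeated unit arguments also bounds its norm, up to a factor that depends only on $r$. This is how Lemma~\ref{lem:power} is used in Appendix~\ref{app:regular}.

\begin{lemma}[{\citealp[Lemma~2.2]{ball97}}]\label{lem:sphere}
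If $u$ is uniform on the unit sphere of an $N$-dimensional subspace, then for every fixed vector $x$ and every $\delta\in(0,1)$ we have $\Pr\big(|u^Tx|>\delta\nm x\big)\le2e^{-N\delta^2/2}$.
\end{lemma}

\end{document}
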